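# The Sharp Threshold for Recovering a Conditional Graphical Model With an Arbitrary Kernel

Claude

*Autonomous unpublished manuscript*

A conditional Gaussian graphical model separates the intrinsic connections among responses from those induced by predictors. We ask how weak the intrinsic connections can be before this separation becomes impossible, when the predictor effects lie in a ball of a reproducing kernel Hilbert space. We determine the critical strength, with its exact constant, for every kernel and every design. It is the larger of two explicit functions of the eigenvalues of the kernel matrix. Below it, every estimator fails with probability tending to one in the worst case. Above it, we construct an estimator whose expected number of errors tends to zero. The construction uses a soft-thresholded inverse of the kernel matrix and learns the external effects shared by many responses. Rules that examine one pair of responses at a time cannot in general reach the threshold. Ridge regularization always comes within 20% of it, whereas principal-component regularization can miss it by an unbounded factor.

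KEY WORDS: Exact recovery; Gaussian graphical models; Least favorable prior; Phase transition; Reproducing kernel Hilbert space; Sparsistency.

## 1. INTRODUCTION

Two genes may be co-expressed because they interact, or because the same genetic markers regulate both. To separate these explanations, Li, Chun, and Zhao (2012) studied the conditional Gaussian graphical model (CGGM), in which $\mathbf Y\mid \mathbf X\sim N(f(\mathbf X),\boldsymbol\Sigma)$ and the graph is the support of $\boldsymbol\Theta=\boldsymbol\Sigma^{-1}$. They removed $f$ by regression in a reproducing kernel Hilbert space (RKHS), using either a principal-component (PC) or a ridge-regression (RR) inverse of the kernel matrix. Their theory covers polynomial kernels with a fixed number of predictors, where removing $f$ is asymptotically free.

With a richer kernel, or with as many markers as individuals, part of $f$ remains in the residuals and can imitate or cancel an edge. This raises two questions. How strong must the edges be for the graph to be recoverable? And how should the kernel matrix be inverted to recover it?

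We answer both without conditions on the kernel or the design. Suppose there are $p$ responses whose direct external effects have RKHS norm at most $R$. Let $\lambda_1,\ldots,\lambda_N$ be the eigenvalues of the centered kernel matrix, and define

$$J(\mathbf w;r,z)=\frac{r\max_i w_i\lambda_i+z\|\mathbf w\|}{\sum_i w_i},\qquad \varphi(r,z)=\min_{\mathbf w\in[0,1]^N\setminus\{0\}}J(\mathbf w;r,z). \tag{1}$$

We show that the smallest partial correlation at which a sparse graph can be recovered is asymptotically

$$\rho^*=\max\Big\{\varphi\big(R^2,\,(2+\sqrt2)\sqrt{\log p}\,\big),\ \ \varphi\big(2R^2,\,2\sqrt{2\log p}\,\big)\Big\}. \tag{2}$$

A pairwise analysis suggests a different answer. External effects can raise each of the roughly $p^2$ nonedges and lower each of the roughly $p$ edges, which leads to $\varphi(2R^2,(2+\sqrt2)\sqrt{\log p})$. Rules that examine one pair at a time indeed cannot do better. However, effects that raise many nonedges must be shared by many responses, and can therefore be learned. We show that the bias can be removed from all but $p^{1+o(1)}$ pairs, with no structural assumption on the effects. An edge then competes either with many unbiased nonedges or with few biased ones. These two competitions give the two terms of (2).

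Earlier guarantees for conditional graphs mostly assume a sparse linear regression (Yin and Li 2011; Cai et al. 2013; Chen et al. 2016), or give sufficient conditions under which a smooth mean can be removed (Li et al. 2020; Shah and Peters 2020). Wang et al. (2008) found the order of the effect of a rough mean on variance estimation for a regular design. For $R=0$, Ren et al. (2015) established recovery at the order $\sqrt{\log p/n}$, and our constant $2+\sqrt2$ agrees with the boundary for the normal means model (Butucea et al. 2018). To our knowledge, no sharp threshold is available when the external effects are not negligible.

Several ingredients are borrowed. Weights of the form that minimizes (1) go back to the minimax quadratic variance estimator of Buckley, Eagleson, and Silverman (1988), and reappear in the trim transform of Ćevid, Bühlmann, and Meinshausen (2020). Gaussian priors on ellipsoids are classical (Pinsker 1980; Ingster and Suslina 2003). Learning confounders from many responses is familiar in factor models (Shah et al. 2020), although we make no assumption of low rank or incoherence.

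Section 2 specifies the model, and Section 3 introduces the optimal inverse. Section 4 proves the lower bounds. Sections 5, 6, and 7 construct an estimator that attains (2). Section 8 compares the three inverses and evaluates the threshold for several kernels.

## 2. THE MODEL IN KERNEL COORDINATES

Let $\mathbf x_1,\ldots,\mathbf x_n$ be fixed design points, and let $\mathbf Y_i\sim N(f(\mathbf x_i),\boldsymbol\Sigma)$ be independent, where $f=(f_1,\ldots,f_p)^{\mathsf T}$. All statements are conditional on the design. Let $\kappa$ be a positive-semidefinite kernel with RKHS $\mathcal H$. Intercepts are unrestricted, so we use the seminorm $|h|_{\mathcal H}=\inf_{c\in\mathbb R}\|h-c\|_{\mathcal H}$.

The partial correlations are $\rho_{jk}=-\theta_{jk}/(\theta_{jj}\theta_{kk})^{1/2}$, and the edge set is $E=\{(j,k):j<k,\ \rho_{jk}\ne0\}$. The regression of $Y^j$ on the predictors and the other responses is

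$$Y^j=-\sum_{k\ne j}(\theta_{jk}/\theta_{jj})Y^k+\theta_{jj}^{-1/2}\{g_j(\mathbf x)+\xi^j\},\qquad g_j=\theta_{jj}^{-1/2}\sum_k\theta_{jk}f_k,$$

where $\xi^j\sim N(0,1)$. We call $g_j$ the direct external effect on node $j$.

**Definition 1.** Fix $M>1$. For $d\ge1$, the class $\mathcal P(\rho,R,d)$ consists of all $(f,\boldsymbol\Sigma)$ such that

1. the eigenvalues of $\boldsymbol\Sigma$ lie in $[1/M,M]$;
2. every node has degree at most $d$, and $|\rho_{jk}|\ge\rho$ on $E$;
3. $|g_j|_{\mathcal H}\le R$ and $|f_j|_{\mathcal H}\le MR$ for every $j$.

The constant $M$ does not affect the threshold. Limits are taken as $p\to\infty$. The kernel, the design, $n$, $R$, $d$, and $\rho$ may all vary with $p$. The letter $C$ denotes constants depending only on $M$, and $\|\cdot\|_\infty$ is the largest absolute entry. We write

$$\ell=\sqrt{\log p},\qquad z_1=(2+\sqrt2)\ell,\qquad z_2=2\sqrt2\,\ell,$$

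so that $\rho^*=\max_{\nu=1,2}\varphi(\nu R^2,z_\nu)$.

Let $\mathbf K=\{\kappa(\mathbf x_i,\mathbf x_j)\}$, let $\mathbf Q$ be the centering matrix, and put $\mathbf G=\mathbf{QKQ}$ and $N=n-1$. Let $\mathbf v_1,\ldots,\mathbf v_N$ be orthonormal eigenvectors of $\mathbf G$ orthogonal to the constant vector, with eigenvalues $0\le\lambda_1\le\cdots\le\lambda_N$. With $\mathbf D_Y=(\mathbf Y_1,\ldots,\mathbf Y_n)^{\mathsf T}$, the vectors

$$\mathbf Z_i=\mathbf D_Y^{\mathsf T}\mathbf v_i\sim N(\boldsymbol\mu_i,\boldsymbol\Sigma),\qquad i=1,\ldots,N,$$

are independent. The functions $\sum_m v_{im}\kappa(\cdot,\mathbf x_m)$ are orthogonal in $\mathcal H$, with squared norms $\lambda_i$. Hence, as $h$ ranges over $|h|_{\mathcal H}\le R$, its coordinates $h_i=\sum_m v_{im}h(\mathbf x_m)$ range over the ellipsoid

$$\sum_i h_i^2/\lambda_i\le R^2, \tag{3}$$

where $h_i=0$ if $\lambda_i=0$, and $0/0=0$.

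We use two standard facts. Let $U=\sum_m\alpha_m(\zeta_m^2-1)$, where the $\zeta_m$ are independent standard normal variables. Put $v=\operatorname{var}(U)$ and $\alpha=\max|\alpha_m|$. Then

$$\log\mathbb E e^{yU}=\tfrac12vy^2\{1+O(\alpha|y|)\}\quad\text{if }\alpha|y|\le1/4, \tag{4}$$

$$\mathbb P\big(|U|>\sqrt{2vt}+2\alpha t\big)\le2e^{-t}\quad\text{for }t>0. \tag{5}$$

Both follow from the chi-squared moment generating function, as in Laurent and Massart (2000, Lemma 1). They apply to $\sum_i c_i(V_iW_i-\mathbb EV_iW_i)$ when the $(V_i,W_i)$ are independent centered normal pairs with standard deviations $s_1,s_2$ and correlation $\varrho$. In that case

$$v=(1+\varrho^2)s_1^2s_2^2\sum_i c_i^2,\qquad \alpha\le s_1s_2\max_i|c_i|. \tag{6}$$

## 3. A THIRD RKHS ESTIMATOR OF CONDITIONAL COVARIANCE

The estimators of Li et al. (2012) are proportional to $\mathbf D_Y^{\mathsf T}\mathbf Q(\mathbf I-\mathbf G\mathbf G^*_\epsilon)\mathbf Q\mathbf D_Y$, where $\mathbf G^*_\epsilon$ is a regularized inverse. After rescaling, they take the form

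$$\hat{\boldsymbol\Sigma}_{\mathbf w}=\sum_i\bar w_i\mathbf Z_i\mathbf Z_i^{\mathsf T},\qquad \bar w_i=w_i\Big/\sum_m w_m. \tag{7}$$

The PC-inverse gives $w_i=I(\lambda_i\le\epsilon)$, and the RR-inverse gives $w_i=\epsilon/(\lambda_i+\epsilon)$. We add the soft-threshold (ST) inverse

$$\mathbf G^\sharp_\epsilon=\sum_{\lambda_i>\epsilon}\frac{\lambda_i-\epsilon}{\lambda_i^2}\,\mathbf v_i\mathbf v_i^{\mathsf T}.$$

Its weights are $a_i=\min(1,\epsilon/\lambda_i)$, with $a_i=1$ when $\lambda_i=0$.

The Cauchy–Schwarz inequality gives $\varphi(r,z)\ge z/\sqrt N$. For $t\ge z/\sqrt N$, let $\epsilon(t,z)$ be the smallest $\epsilon\ge0$ such that $\|\mathbf a\|\ge z/t$. The next lemma solves the minimization in (1).

**Lemma 1.** Let $t\ge z/\sqrt N$, and let $\mathbf a$ be the ST weights at $\epsilon=\epsilon(t,z)$. The following are equivalent:

1. $\varphi(r,z)\le t$;
2. $J(\mathbf a;r,z)\le t$;
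3. $\epsilon=0$ or $r\le t\operatorname{tr}(\mathbf G^\sharp_\epsilon)$.

Note that $\epsilon(t,z)$ does not depend on $r$. The inverse is tuned by the edge strength one wishes to detect, and its trace measures the external effect that can then be tolerated.

*Proof.* If $\epsilon=0$, then $J(\mathbf a;r,z)=z/\|\mathbf a\|\le t$, and all three assertions hold. Suppose $\epsilon>0$. Then $\|\mathbf a\|=z/t$ and $\max_i a_i\lambda_i=\epsilon$. Put $r_0=t\operatorname{tr}(\mathbf G^\sharp_\epsilon)=t\sum_i(1-a_i)/\lambda_i$. For every $\mathbf w$,

$$t\sum_i w_i=t\sum_i(1-a_i)w_i+t\sum_i a_iw_i\le r_0\max_i w_i\lambda_i+z\|\mathbf w\|,$$

with equality at $\mathbf w=\mathbf a$. Thus 3 implies 2, which implies 1.

If $r>r_0$, the display gives $J(\mathbf w;r,z)\ge t$. Equality would require both $\max_i w_i\lambda_i=0$ and $\mathbf w\propto\mathbf a$, which is impossible. The minimum in (1) is attained, because $J$ is continuous and scale invariant. Hence 1 fails. ■

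## 4. IMPOSSIBILITY BELOW THE THRESHOLD

Call an estimator $\hat E$ *pairwise* if its decision on $(j,k)$ depends only on columns $j$ and $k$ of $\mathbf D_Y$. Let $\triangle$ denote symmetric difference.

**Theorem 1.** Suppose $\rho^*\to0$, and fix $\delta\in(0,1)$.

1. If $\rho\le(1-\delta)\rho^*$, then $\inf_{\hat E}\sup_{\mathcal P(\rho,R,d)}\mathbb P(\hat E\ne E)\to1$.
2. If $\rho\le(1-\delta)\varphi(2R^2,z_1)$, then $\sup_{\mathcal P(\rho,R,d)}\mathbb E\,|\hat E\triangle E|\to\infty$ for every sequence of pairwise estimators.

The proof uses only graphs of degree at most one, in which partial and ordinary correlations coincide. So the failure in part 2 is not caused by indirect paths in the graph.

*Proof.* We first build a prior for the external effects, and then apply it in three ways. Let $\nu\in\{1,2\}$ and $z\in\{z_1,z_2\}$. The classes shrink as $\rho$ grows, so it suffices to treat $\rho=(1-\delta)\varphi(\nu R^2,z)$. This is at most $2\rho^*$ and tends to zero.

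Put $t=\rho/(1-\delta/2)<\varphi(\nu R^2,z)$. If $t<z/\sqrt N$, let $a_i=1$ for all $i$. Otherwise let $\mathbf a$ be the ST weights at $\epsilon(t,z)$. Set $\tau_i=\rho(1-a_i)/\nu$. In both cases, using Lemma 1 in the second,

$$\sum_i\tau_i/\lambda_i\le(1-\delta/2)R^2,\qquad (1-\delta)z\le\Big\{\sum_i(\rho-\nu\tau_i)^2\Big\}^{1/2}\le(1-\delta/2)z. \tag{8}$$

Now reset $\tau_i$ to zero whenever $\tau_i/\lambda_i>R^2\rho/\ell^2$. At most $\ell^2/\rho$ indices are affected, so the sum of squares in (8) increases by at most $\rho\ell^2=o(\ell^2)$.

Let $h$ be the function of least seminorm with independent coordinates $h_i\sim N(0,\tau_i)$. Choose its intercept so that its coordinate along the unit constant vector is an independent $N(0,\tau_0)$ variable, where $\tau_0=\rho/\nu$. By (5), with tail parameter $\ell^2/\sqrt\rho$,

$$|h|^2_{\mathcal H}\le\{1-\delta/2+o(1)\}R^2 \tag{9}$$

except with probability at most $2p^{-1/\sqrt\rho}$.

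All errors will have unit variance. The two nodes of an edge will have error correlation $\rho$ and mean functions $(h,-h)$, with an independent copy of $h$ for each edge. Their direct effects are $\pm\{(1+\rho)/(1-\rho)\}^{1/2}h$. The competing nonedge will have means $(h,h)$ if $\nu=2$, and two independent copies of $h$ if $\nu=1$. By (9), each prior used below is supported on $\mathcal P(\rho,R,1)$ except with probability $o(p^{-2})$. It therefore suffices to bound Bayes risks.

Integrate out the means, and divide the $i$th coordinate of each node by $(1+\tau_i)^{1/2}$. A pair then consists of independent standardized bivariate normal vectors. Their correlations are $(\rho-\tau_i)/(1+\tau_i)$ for an edge and $(\nu-1)\tau_i/(1+\tau_i)$ for a nonedge. Call these laws $\mathbb P_1$ and $\mathbb P_0$, and let $\Lambda=\log(d\mathbb P_1/d\mathbb P_0)$. The correlations differ by

$$c_i=(\rho-\nu\tau_i)/(1+\tau_i)\in[0,\rho],$$

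with $c_0=0$. By (8), after passing to a subsequence, $\sum_i c_i^2=\{\Delta^2+o(1)\}\ell^2$, where $0<\Delta<z/\ell$.

Rotating each bivariate vector through $45^\circ$ shows that, under $\mathbb P_1$,

$$\Lambda=\tfrac12\sum_{i,\pm}\{u_{i\pm}\zeta_{i\pm}^2-\log(1+u_{i\pm})\},\qquad u_{i\pm}=\pm c_i\{1+O(\rho)\},$$

with independent standard normal $\zeta_{i\pm}$. By (4), $\ell^{-2}\log\mathbb E_1e^{y\Lambda}\to(y+y^2)\Delta^2/2$ for every real $y$. The Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6) gives $\mathbb P_1\{\Lambda<(\Delta^2/2-x\Delta)\ell^2\}=p^{-x^2/2+o(1)}$ for $x>0$. Hence

$$p\,\mathbb P_1(\Lambda<u\ell^2)\to\infty\quad\text{for every }u>\Delta^2/2-\sqrt2\,\Delta. \tag{10}$$

*Part 1, with $(\nu,z)=(2,z_2)$.* Fix $\lfloor p/2\rfloor$ disjoint pairs. Make each an edge or a competing nonedge, independently and with equal probabilities. The posterior mode, which minimizes the probability of error, selects the pairs with $\Lambda>0$. Since $\Delta<2\sqrt2$, we may take $u=0$ in (10). By independence, the mode misses an edge with probability tending to one.

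*Part 1, with $(\nu,z)=(1,z_1)$.* Let $E$ be a uniformly random matching with $k=\lfloor p/4\rfloor$ edges, and give the isolated nodes independent copies of $h$. The posterior probability of a matching is proportional to the product of $e^{\Lambda}$ over its edges. By (10), some true edge has

$$\Lambda\le\{\Delta^2/2-\sqrt2\,\Delta+o_P(1)\}\ell^2. \tag{11}$$

Given $E$, take disjoint sets $I$ and $I'$ of $k$ isolated nodes each. Write $V_{ij}$ for their standardized coordinates, and put $c_i'=c_i/(1-c_i^2)$. For $j\in I$ and $j'\in I'$,

$$\Lambda_{jj'}=\sum_i c_i'V_{ij}V_{ij'}-\tfrac12\sum_i c_ic_i'(V_{ij}^2+V_{ij'}^2)-\tfrac12\sum_i\log(1-c_i^2).$$

By (5) and $c_i\le\rho$, the last two terms total $\{-\Delta^2/2+o_P(1)\}\ell^2$, uniformly over pairs. Conditionally on the nodes in $I$, the $k^2$ values of the first term are centered and jointly normal. Again by (5), their variances are $\{\Delta^2+o_P(1)\}\ell^2$ and their covariances are $o_P(\ell^2)$, uniformly. The Sudakov–Fernique inequality and Gaussian concentration show that their maximum is at least $\{1-o_P(1)\}\Delta\ell\sqrt{2\log k^2}$. So some pair of isolated nodes has

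$$\Lambda\ge\{2\Delta-\Delta^2/2-o_P(1)\}\ell^2.$$

This exceeds (11), because $\Delta<2+\sqrt2$. Exchanging the two pairs gives a matching with larger posterior probability than $E$. The two cases together prove part 1.

*Part 2, with $(\nu,z)=(2,z_1)$.* Consider two priors. Under the first, the graph is empty and all nodes have the same mean $h$, so every pair has law $\mathbb P_0$. Under the second, $E$ is a uniformly random matching with $\lfloor p/2\rfloor$ edges. A given pair is then an edge with probability at least $1/p$, in which case it has law $\mathbb P_1$. For a pairwise estimator, the two expected error counts add up to at least

$$\binom p2\int\min(d\mathbb P_0,\ p^{-1}d\mathbb P_1)\ge\frac{p-1}2\,\mathbb P_1(\Lambda<\ell^2).$$

Since $\Delta<2+\sqrt2$, we may take $u=1$ in (10). ■

## 5. EXPANSION OF THE ESTIMATED PARTIAL CORRELATIONS

We turn to the upper bound. For a weight vector $\mathbf w\in[0,1]^N$, put

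$$b=R^2\max_i\bar w_i\lambda_i,\qquad \sigma=\|\bar{\mathbf w}\|,$$

so that $J(\mathbf w;\nu R^2,z)=\nu b+z\sigma$. In this section and the next we assume

$$d\rho\to0,\qquad b+\sigma\ell\le\rho,\qquad \sum_i w_i\ge\ell^2/\rho^2. \tag{12}$$

"With high probability" means with probability $1-O(p^{-3})$. All bounds are uniform over $\mathcal P(\rho,R,d)$.

We use the constrained $\ell_1$ estimator of Cai, Liu, and Luo (2011), followed by the correction of Janková and van de Geer (2017). Write $\hat{\boldsymbol\Sigma}=\hat{\boldsymbol\Sigma}_{\mathbf w}$. Let the $j$th column of $\hat{\boldsymbol\Theta}$ minimize $\|\boldsymbol\theta\|_1$ subject to $\|\hat{\boldsymbol\Sigma}\boldsymbol\theta-\mathbf e_j\|_\infty\le C_0\rho$, where $C_0$ is a sufficiently large constant. Define

$$\mathbf T=\hat{\boldsymbol\Theta}+\hat{\boldsymbol\Theta}^{\mathsf T}-\hat{\boldsymbol\Theta}^{\mathsf T}\hat{\boldsymbol\Sigma}\hat{\boldsymbol\Theta},\qquad \hat\rho_{jk}=-T_{jk}/(T_{jj}T_{kk})^{1/2},$$

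and set $\hat\rho_{jk}=0$ if it is undefined.

Let $\mathbf D$ be the diagonal part of $\boldsymbol\Theta$, and put $\boldsymbol\Omega=\mathbf D^{-1/2}\boldsymbol\Theta\mathbf D^{-1/2}$, whose eigenvalues are at most $M^2$. Let $\boldsymbol\gamma_i=\mathbf D^{-1/2}\boldsymbol\Theta\boldsymbol\mu_i$ and $\boldsymbol\xi_i=\mathbf D^{-1/2}\boldsymbol\Theta(\mathbf Z_i-\boldsymbol\mu_i)\sim N(0,\boldsymbol\Omega)$. The bias and noise matrices are

$$\mathbf B=\sum_i\bar w_i\boldsymbol\gamma_i\boldsymbol\gamma_i^{\mathsf T},\qquad \boldsymbol\Xi=\sum_i\bar w_i(\boldsymbol\xi_i\boldsymbol\xi_i^{\mathsf T}-\boldsymbol\Omega).$$

The matrix $\mathbf B$ is nonrandom and positive semidefinite. The entries of the $\boldsymbol\gamma_i$ are the coordinates of the direct effects, so (3) gives $\|\mathbf B\|_\infty\le b$.

**Lemma 2.** Suppose (12) holds. With high probability, $\|\boldsymbol\Xi\|_\infty\le C\rho$ and, uniformly over $j\ne k$,

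$$\hat\rho_{jk}=\rho_{jk}\{1+O(\rho)\}+B_{jk}+\Xi_{jk}+o(\rho). \tag{13}$$

*Proof.* Let $\mathbf u$ and $\mathbf u'$ each be a coordinate vector or a column of $\boldsymbol\Theta\mathbf D^{-1/2}$. Then $\mathbf u^{\mathsf T}\boldsymbol\Sigma\mathbf u\le M$ and, by (3), $\sum_i\bar w_i(\mathbf u^{\mathsf T}\boldsymbol\mu_i)^2\le M^2b$. The quantity $\mathbf u^{\mathsf T}(\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\mathbf u'$ is the sum of a mean term, a centered quadratic term, and a normal cross term. The mean term is at most $M^2\rho$ in absolute value. By (5), (6), and $\max_i\bar w_i\le\rho^2/\ell^2$, all the quadratic terms are bounded by $C\rho$ with high probability. The cross terms have variance at most $C\rho^3/\ell^2$, so all are bounded by $C\rho^{3/2}$ with high probability. Consequently, $\|\boldsymbol\Xi\|_\infty\le C\rho$,

$$\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\infty\le C_0\rho,\qquad \|\hat{\boldsymbol\Sigma}\boldsymbol\Theta-\mathbf I\|_\infty\le C_0\rho,$$

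and $\mathbf D^{-1/2}\boldsymbol\Theta(\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\boldsymbol\Theta\mathbf D^{-1/2}=\mathbf B+\boldsymbol\Xi+o(\rho)$ entrywise.

Let $\mathbf h$ be a column of $\mathbf H=\hat{\boldsymbol\Theta}-\boldsymbol\Theta$. The true column is feasible and has at most $d+1$ nonzero entries. So $\|\mathbf h\|_1\le2\sqrt{d+1}\,\|\mathbf h\|$ and $\|\hat{\boldsymbol\Sigma}\mathbf h\|_\infty\le2C_0\rho$. Hence

$$\frac{\|\mathbf h\|_1^2}{4M(d+1)}\le\mathbf h^{\mathsf T}\boldsymbol\Sigma\mathbf h\le2C_0\rho\|\mathbf h\|_1+C_0\rho\|\mathbf h\|_1^2.$$

Since $d\rho\to0$, we obtain $\|\mathbf h\|_1\le Cd\rho$. In the identity

$$\mathbf T=\boldsymbol\Theta-\boldsymbol\Theta(\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\boldsymbol\Theta-\mathbf H^{\mathsf T}(\hat{\boldsymbol\Sigma}\boldsymbol\Theta-\mathbf I)-(\hat{\boldsymbol\Sigma}\boldsymbol\Theta-\mathbf I)^{\mathsf T}\mathbf H-\mathbf H^{\mathsf T}\hat{\boldsymbol\Sigma}\mathbf H,$$

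the last three terms therefore have entries $O(d\rho^2)=o(\rho)$. Thus $\mathbf D^{-1/2}\mathbf T\mathbf D^{-1/2}=\boldsymbol\Omega-\mathbf B-\boldsymbol\Xi+o(\rho)$. The diagonal entries of this matrix are $1+O(\rho)$, and (13) follows. ■

## 6. REMOVING SHARED EFFECTS

We now estimate the part of $\mathbf B$ that is shared by many nodes. The difficulty is that the largest entries of $\boldsymbol\Xi$ can be as large as those of $\mathbf B$. The nodes that look most similar to a given node may then have been selected by noise. We avoid this by comparing groups of nodes, whose similarities can be estimated uniformly, and by averaging over similar groups.

Fix $\eta\in(0,1)$, and put

$$s=\lceil(d+1)/\eta^3\rceil,\qquad \beta=s\ell^2/\sqrt\eta,\qquad L=\eta^{-1/12},\qquad m=\lceil1/\eta\rceil.$$

Let $\mathcal S$ be the set of vectors in $\mathbb R^p$ with exactly $s$ nonzero entries, each equal to $\pm1/s$. Then $|\mathcal S|\le p^{2s}$. By Lemma 2, there is a constant $C_1$ such that $|\hat\rho_{jk}|\le C_1\rho$ for all nonedges, with high probability. Let $\mathbf A$ have zero diagonal and off-diagonal entries $\rho^{-1}\hat\rho_{jk}I(|\hat\rho_{jk}|\le C_1\rho)$. The estimator has two steps.

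1. For $\mathbf u\in\mathcal S$, let $\omega_{\mathbf u}$ be the distribution on $\mathcal S$ with $\omega_{\mathbf u}(\mathbf u')\propto\exp\{-\beta(\mathbf u-\mathbf u')^{\mathsf T}\mathbf A(\mathbf u-\mathbf u')\}$. Put $\psi_j(\mathbf u)=\sum_{\mathbf u'}\omega_{\mathbf u}(\mathbf u')(\mathbf A\mathbf u')_j$.

2. For each $j$, choose $\mathbf u_1,\ldots,\mathbf u_m\in\mathcal S$ to minimize
$$\frac{L^2}{m^2}\sum_{a,a'}\mathbf u_a^{\mathsf T}\mathbf A\mathbf u_{a'}-\frac{2L}m\sum_a\psi_j(\mathbf u_a). \tag{14}$$
With these vectors, put $\hat B_{jk}=\rho(L/m)\sum_a\psi_k(\mathbf u_a)$ for every $k$.

**Lemma 3.** Suppose (12) holds and $d=p^{o(1)}$. There is a nonrandom matrix $\mathbf B^\circ$ such that

1. $\|\mathbf B^\circ\|_\infty\le b$;
2. each row of $\mathbf B^\circ$ has fewer than $s$ entries of absolute value greater than $\eta^{1/12}\rho$;
3. with high probability, $\|\mathbf B-\hat{\mathbf B}-\mathbf B^\circ\|_\infty\le C_2\eta^{1/12}\rho$, where $C_2$ depends only on $M$.

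Thus, up to a small error, the correction preserves the bound on the bias and removes the bias outside a set of at most $ps$ pairs. It is essential in Section 7 that this set is nonrandom.

*Proof.* Choose vectors $\mathbf m_1,\ldots,\mathbf m_p$ with Gram matrix $\mathbf B/\rho$, so that $\|\mathbf m_j\|^2\le b/\rho\le1$. Put $\mathbf m(\mathbf u)=\sum_ku_k\mathbf m_k$. Write $\mathbf A=(\mathbf B+\boldsymbol\Xi)/\rho+\mathbf F$. On the event of Lemma 2, the entries of $\mathbf F$ are bounded by $C$ on the edges and the diagonal, and are $o(1)$ elsewhere. So, for large $p$,

$$\|\mathbf F\mathbf u\|_\infty\le C(d+1)/s+o(1)\le C\eta,\qquad \mathbf u\in\mathcal S. \tag{15}$$

By (4), (6), and (12), any fixed vectors $\mathbf u,\mathbf u'$ satisfy

$$\log\mathbb E\exp(y\,\mathbf u^{\mathsf T}\boldsymbol\Xi\mathbf u'/\rho)\le Cy^2\|\mathbf u\|^2\|\mathbf u'\|^2/\ell^2, \tag{16}$$

provided $|y|\,\|\mathbf u\|\,\|\mathbf u'\|\rho/\ell^2\to0$. In both uses below this quantity is at most $\sqrt s\,\rho$, which tends to zero.

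*Groups against groups.* For $\mathbf u,\mathbf u'\in\mathcal S$, take $y=\pm s^{3/2}\ell^2$. The right-hand side of (16) is then $Cs\ell^2$. Markov's inequality and a union bound show that, with high probability, $|\mathbf u^{\mathsf T}\boldsymbol\Xi\mathbf u'|\le C\rho/\sqrt s$ for all such pairs. Together with (15), this gives

$$|\mathbf u^{\mathsf T}\mathbf A\mathbf u'-\langle\mathbf m(\mathbf u),\mathbf m(\mathbf u')\rangle|\le C\eta,\qquad \mathbf u,\mathbf u'\in\mathcal S. \tag{17}$$

*Nodes against groups.* We next show that, with high probability,

$$|\psi_j(\mathbf u)-\langle\mathbf m_j,\mathbf m(\mathbf u)\rangle|\le C\eta^{1/4}\quad\text{for all }j\text{ and }\mathbf u\in\mathcal S. \tag{18}$$

The normalizing sum of $\omega_{\mathbf u}$ is at least 1, because of the term $\mathbf u'=\mathbf u$. The entropy of $\omega_{\mathbf u}$ is at most $\log|\mathcal S|$. Hence the $\omega_{\mathbf u}$-mean of $(\mathbf u-\mathbf u')^{\mathsf T}\mathbf A(\mathbf u-\mathbf u')$ is at most $\beta^{-1}\log|\mathcal S|\le2\sqrt\eta$. By (17) and Jensen's inequality,

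$$\sum_{\mathbf u'}\omega_{\mathbf u}(\mathbf u')\|\mathbf m(\mathbf u')-\mathbf m(\mathbf u)\|\le C\eta^{1/4}. \tag{19}$$

It remains to control the contribution of $\boldsymbol\Xi$, on which $\omega_{\mathbf u}$ depends. As in PAC-Bayesian analysis (Catoni 2007), we compare $\omega_{\mathbf u}$ with a nonrandom distribution. We construct that distribution by Maurey's sampling argument (Pisier 1981).

Let $\mathcal C$ be the set of averages of $\lceil\eta^{-2}\rceil$ vectors from $\{\pm\mathbf m_k\}$, with repetitions allowed. Then $|\mathcal C|\le p^{4/\eta^2}\le p^{4\eta s}$. Sampling the terms of $\mathbf m(\mathbf u)$ independently produces a member of $\mathcal C$ whose mean squared distance from $\mathbf m(\mathbf u)$ is at most $\eta^2$. So some $\mathbf c\in\mathcal C$ lies within $\eta$ of $\mathbf m(\mathbf u)$.

For $\mathbf c\in\mathcal C$, define a distribution on $\mathcal S$ by $\pi_{\mathbf c}(\mathbf u')\propto\exp\{-\beta\|\mathbf c-\mathbf m(\mathbf u')\|^2\}$. Let $\pi$ be the average of the $\pi_{\mathbf c}$, which is nonrandom. If $\|\mathbf c-\mathbf m(\mathbf u)\|\le\eta$, then (17) shows that the exponents defining $\omega_{\mathbf u}$ and $\pi_{\mathbf c}$ differ by at most $C\beta\eta$. Therefore, for every $\mathbf u\in\mathcal S$,

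$$\omega_{\mathbf u}\le|\mathcal C|\,e^{C\beta\eta}\,\pi\le\exp(C\sqrt\eta\,s\ell^2)\,\pi. \tag{20}$$

Now take $y=\eta^{1/4}s\ell^2$. By (16) and Markov's inequality, with high probability,

$$\sum_{\mathbf u'}\pi(\mathbf u')\exp\{\pm y(\boldsymbol\Xi\mathbf u')_j/\rho\}\le p^4\exp(C\sqrt\eta\,s\ell^2)$$

for all $j$ and both signs. Since $\sqrt\eta\,s\ge1$, Jensen's inequality and (20) give

$$\Big|\sum_{\mathbf u'}\omega_{\mathbf u}(\mathbf u')(\boldsymbol\Xi\mathbf u')_j/\rho\Big|\le C\sqrt\eta\,s\ell^2/y=C\eta^{1/4}.$$

Combining this with (15) and (19) proves (18).

*Projection.* Let $\mathcal K$ be the convex hull of $\{L\mathbf m(\mathbf u):\mathbf u\in\mathcal S\}$. Let $\tilde{\mathbf m}_j$ be the projection of $\mathbf m_j$ onto $\mathcal K$, put $\mathbf r_j=\mathbf m_j-\tilde{\mathbf m}_j$, and define $B^\circ_{jk}=\rho\langle\mathbf r_j,\mathbf m_k\rangle$. Because $0\in\mathcal K$, we have $\|\mathbf r_j\|\le\|\mathbf m_j\|$, which proves part 1. The projection inequality gives

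$$L\langle\mathbf r_j,\mathbf m(\mathbf u)\rangle\le\langle\mathbf r_j,\tilde{\mathbf m}_j\rangle\le\|\mathbf m_j\|^2/4\le1/4,\qquad \mathbf u\in\mathcal S.$$

If $s$ indices $k$ had $|\langle\mathbf r_j,\mathbf m_k\rangle|>1/L$, the vector $\mathbf u$ with that support and the corresponding signs would violate this bound. This proves part 2.

Finally, for a given tuple write $\mathbf q=(L/m)\sum_a\mathbf m(\mathbf u_a)\in\mathcal K$. By (17) and (18), criterion (14) differs from $\|\mathbf m_j-\mathbf q\|^2-\|\mathbf m_j\|^2$ by at most $C(L^2\eta+L\eta^{1/4})\le C\eta^{1/6}$. Sampling from a convex representation of $\tilde{\mathbf m}_j$ shows that some tuple has $\|\mathbf m_j-\mathbf q\|^2\le\|\mathbf r_j\|^2+L^2/m$. Hence the minimizing tuple satisfies

$$\|\mathbf q-\tilde{\mathbf m}_j\|^2\le\|\mathbf m_j-\mathbf q\|^2-\|\mathbf r_j\|^2\le C\eta^{1/6}.$$

By (18), $|\hat B_{jk}/\rho-\langle\tilde{\mathbf m}_j,\mathbf m_k\rangle|\le C\eta^{1/12}$ for all $j$ and $k$. This proves part 3. ■

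## 7. SPARSISTENCY ABOVE THE THRESHOLD

Fix $\delta\in(0,1)$, and choose $\eta$ so that $(C_2+1)\eta^{1/12}\le\delta/4$. Take two weight vectors $\mathbf w^{(1)}$ and $\mathbf w^{(2)}$, one for each term of (2). Let $b_\nu$, $\sigma_\nu$, $\boldsymbol\Xi^{(\nu)}$, and $\hat\rho^{(\nu)}_{jk}$ be the quantities of Section 5 for $\mathbf w^{(\nu)}$. Compute $\hat{\mathbf B}$ from $\mathbf w^{(1)}$. Our estimator $\hat E$ consists of the pairs $j<k$ that pass both of the tests

$$|\hat\rho^{(1)}_{jk}-\hat B_{jk}|>2\sigma_1\ell+\delta\rho/2,\qquad |\hat\rho^{(2)}_{jk}|>\rho/2. \tag{21}$$

**Theorem 2.** Suppose

1. $d=p^{o(1)}$ and $d\rho\to0$;
2. for $\nu=1,2$, $\ \sum_i w_i^{(\nu)}\ge\ell^2/\rho^2$ and $J(\mathbf w^{(\nu)};\nu R^2,z_\nu)\le(1-\delta)\rho$.

Then $\sup_{\mathcal P(\rho,R,d)}\mathbb E\,|\hat E\triangle E|\to0$. Moreover, if $\rho^*\le(1-\delta)\rho$, then condition 2 holds for the ST weights at $\epsilon_\nu=\epsilon((1-\delta)\rho,z_\nu)$.

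Theorems 1 and 2 show that $\rho^*$ is the sharp threshold whenever $d=p^{o(1)}$ and $d\rho^*\to0$. The estimator with ST weights does not require knowledge of $R$.

*Proof.* The last assertion follows from Lemma 1 and $\sum_i a_i\ge\|\mathbf a\|^2\ge8\ell^2/\rho^2$. For the first, condition 2 implies (12) for both weight vectors, and states that

$$b_1+(2+\sqrt2)\sigma_1\ell\le(1-\delta)\rho,\qquad b_2+\sqrt2\,\sigma_2\ell\le(1-\delta)\rho/2. \tag{22}$$

The events of Lemmas 2 and 3 fail with probability $O(p^{-3})$, and so contribute $o(1)$ to the expected number of errors.

Call a nonedge *exceptional* if $|B^\circ_{jk}|>\eta^{1/12}\rho$. The edges and the exceptional nonedges form a nonrandom set of at most $p(d+s)=p^{1+o(1)}$ pairs. For these pairs, apply (5) and (6) with $t=\log\{p(d+s)\}+\ell$ to obtain

$$|\Xi^{(\nu)}_{jk}|\le(1+|\rho_{jk}|)\sqrt2\,\sigma_\nu\ell+o(\rho),\qquad \nu=1,2. \tag{23}$$

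For all nonedges, take $t=2\ell^2+\ell$ to obtain

$$|\Xi^{(1)}_{jk}|\le2\sigma_1\ell+o(\rho). \tag{24}$$

The expected number of pairs violating (23) or (24) is $O(e^{-\ell})$. We check that every other pair is classified correctly when $p$ is large.

For an edge, the factor $1+|\rho_{jk}|$ in (23) can be absorbed into the term $\rho_{jk}O(\rho)$ in (13). Lemma 3 and (22) then give

$$|\hat\rho^{(1)}_{jk}-\hat B_{jk}|\ge\rho-b_1-\sqrt2\,\sigma_1\ell-\delta\rho/4-o(\rho)\ge2\sigma_1\ell+3\delta\rho/4-o(\rho),$$

$$|\hat\rho^{(2)}_{jk}|\ge\rho-b_2-\sqrt2\,\sigma_2\ell-o(\rho)\ge(1+\delta)\rho/2-o(\rho).$$

So the edge passes both tests. A nonedge that is not exceptional has $|\hat\rho^{(1)}_{jk}-\hat B_{jk}|\le2\sigma_1\ell+\delta\rho/4+o(\rho)$, and fails the first test. An exceptional nonedge has $|\hat\rho^{(2)}_{jk}|\le b_2+\sqrt2\,\sigma_2\ell+o(\rho)\le(1-\delta)\rho/2+o(\rho)$, and fails the second. ■

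Computing $\hat{\mathbf B}$ takes $p^{O(d)}$ operations, with a large constant in the exponent that depends on $\delta$ and $M$. This is polynomial for bounded degree, but it is not practical. The following simpler rule needs only an eigendecomposition and $p$ linear programs.

**Corollary 1.** Suppose $d=p^{o(1)}$, $d\rho\to0$, and $\varphi(2R^2,z_1)\le(1-\delta)\rho$. Use the ST weights at $\epsilon((1-\delta)\rho,z_1)$, and select the pairs with $|\hat\rho_{jk}|>\{\rho+(2-\sqrt2)\sigma\ell\}/2$. Then the expected number of errors tends to zero, uniformly over $\mathcal P(\rho,R,d)$.

Since $\varphi(2R^2,z_1)\le(z_1/z_2)\rho^*$, this rule loses at most the factor $(1+\sqrt2)/2<1.21$.

*Proof.* Argue as for (23) and (24). Apart from a set of pairs of expected size $o(1)$, nonedges have $|\hat\rho_{jk}|\le b+2\sigma\ell+o(\rho)$ and edges have $|\hat\rho_{jk}|\ge\rho-b-\sqrt2\,\sigma\ell-o(\rho)$. The cutoff is the midpoint of the leading terms, which by Lemma 1 are at least $\delta\rho$ apart. ■

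## 8. COMPARISONS AND EXAMPLES

For estimating a regression function, principal components adapt to smoothness better than ridge regression does (Dicker, Foster, and Hsu 2017). For estimating the graph, the worst-case comparison favors ridge regression.

### 8.1 Comparison With the RR-Inverse

**Proposition 1.** If $1.2\rho^*\le(1-\delta)\rho$, then condition 2 of Theorem 2 can be satisfied with RR weights.

*Proof.* Fix $\nu$, and put $r=\nu R^2$, $z=z_\nu$, and $t=(1-\delta)\rho/1.2$. Let $\mathbf a$ be the ST weights at $\epsilon=\epsilon(t,z)$. If $\epsilon=0$, then $\mathbf a$ is the limit of the RR weights as the ridge parameter decreases to zero, and a small parameter suffices.

Otherwise use the parameter $\epsilon/2$, so that $w_i=\epsilon/(2\lambda_i+\epsilon)\ge a_i/3$. This gives the required bound on $\sum_i w_i$. By Lemma 1, $r\epsilon\le t\sum_i a_i(1-a_i)$ and $z=t\|\mathbf a\|$. Hence

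$$r\max_i w_i\lambda_i+z\|\mathbf w\|\le t\sum_i\Big\{\frac{a_i(1-a_i)}2+\frac{a_i^2}{2\sqrt3}+\frac{\sqrt3\,w_i^2}2\Big\}.$$

It suffices to bound each summand by $1.2w_i$. If $a_i=1$, then $w_i\in[1/3,1]$, and the ratio of the summand to $w_i$ is at most $2/\sqrt3$. If $a_i<1$, then $w_i=a_i/(2+a_i)\le(1+2a_i)/9$, and the ratio is at most $1.1+0.27a_i-0.21a_i^2<1.2$. ■

### 8.2 Comparison With the PC-Inverse

**Proposition 2.** Suppose $\lambda_i=i$, $R=1$, and $\log p\le\sqrt N$. Then $\rho^*=O(1/\log n)$. However, for any sequence $\rho\to0$ and any nonrandom $\epsilon$, every estimator that is a function of the PC estimate (7) has worst-case error probability at least $1/2-o(1)$ over $\mathcal P(\rho,1,d)$.

*Proof.* The ST weights at $\epsilon=\lceil\sqrt N\rceil$ satisfy $\|\mathbf a\|^2\le2\epsilon$ and $\sum_i a_i\ge\epsilon\log(N/\epsilon)$. Substitution in (1) proves the first assertion.

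The PC estimate is a function of $\sum_{i\le k}\mathbf Z_i\mathbf Z_i^{\mathsf T}$ for some $k$, and we may assume $k\ge1$. Let $h$ have the single nonzero coordinate $h_k$, where $h_k^2\sim(\rho/2)\chi^2_k$. Then $\mathbb E|h|_{\mathcal H}^2=\rho/2\to0$. Compare the empty graph, with means $(h,h)$ at nodes 1 and 2, to the single edge of correlation $\rho$, with means $(h,-h)$. Let all other means be zero and all variances be one. Both priors lie in the class with probability tending to one.

The law of the statistic is unchanged if $(h_1,\ldots,h_k)$ is rotated. We may therefore replace this vector by an $N(0,\rho\mathbf I_k/2)$ vector. Under both hypotheses, $\mathbf Z_1,\ldots,\mathbf Z_k$ are then independent and centered normal, with variances $1+\rho/2$ and covariance $\rho/2$ at nodes 1 and 2. The statistic thus has the same law under both. ■

### 8.3 The Threshold for Different Kernels

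*Example 1.* Suppose $\kappa(\mathbf x,\mathbf x)\le1$, as for the Gaussian and rational quadratic kernels. Then $\sum_i\lambda_i\le n$, so the ST weights satisfy $\sum_i a_i\ge N-n/\epsilon$. If $n\to\infty$ and $R^2=o(\sqrt{n\log p})$, letting $\epsilon\to\infty$ slowly gives

$$\rho^*\sim(2+\sqrt2)\sqrt{\log p/n}.$$

In this range the external effects cost nothing, whatever the design and the number of predictors.

*Example 2.* Suppose $\lambda_i=ci^\gamma$ with fixed $\gamma>1$. For $\epsilon=ck^\gamma$, where $k\to\infty$ and $k=o(N)$, Riemann sums give

$$\|\mathbf a\|^2\sim\frac{2\gamma k}{2\gamma-1},\qquad \operatorname{tr}(\mathbf G^\sharp_\epsilon)\sim\frac{\gamma k^{1-\gamma}}{c(\gamma-1)(2\gamma-1)}.$$

When the solution has $k$ in this range, Lemma 1 yields

$$\varphi(r,z)^{2\gamma-1}\sim2(\gamma-1)\{1-1/(2\gamma)\}^{\gamma}\,c\,r\,z^{2\gamma-2}.$$

The first term of (2) dominates when $\gamma>1+\log2/\log(z_1^2/z_2^2)\approx2.84$, and the second dominates for smaller $\gamma$. So both terms are needed. For every $\gamma>1$, the pairwise bound $\varphi(2R^2,z_1)$ exceeds $\rho^*$ by a constant factor.

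*Example 3.* Take the linear kernel with $n-1$ independent standard normal predictors, so that least squares leaves no residuals. Let $R>0$ be fixed, and let $\log p=o(n)$. The $\lambda_i$ are the eigenvalues of a square Wishart matrix. By the local Marchenko–Pastur law at the hard edge (Alt, Erdős, and Krüger 2017), with probability tending to one, $\lambda_i$ is of order $i^2/n$ for $i\ge\sqrt n$, and $\lambda_i\sim\pi^2i^2/(4n)$ uniformly for $\sqrt n\le i=o(n)$.

The relevant index $k$ is of order $n^{2/3}(\log p)^{1/3}$. The calculation of Example 2 therefore applies with $\gamma=2$ and $c=\pi^2/(4n)$. In probability over the design,

$$\rho^*\sim\Big(\frac{9\pi^2R^2\log p}{2n}\Big)^{1/3}.$$

The graph is thus recoverable, at a cube-root rate, even though the regression is saturated and its coefficients need not be sparse.
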